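# Four Convergence Rates of Lasserre's Hierarchy for Degenerate Programs with Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error $e_r$ of the $r$th Putinar–Lasserre relaxation of an inequality-constrained polynomial program with an Archimedean quadratic module. Every global minimizer is assumed to satisfy the Mangasarian–Fromovitz constraint qualification and the quadratic growth condition. We show that, outside borderline semidefinite cases, the first and second derivatives at the minimizers determine the exact order of $e_r$: it is eventually zero, or of order $r^{-4}$, $r^{-4}\log^2 r$ or $r^{-2}$. In particular, the classical second-order sufficient condition gives $O(r^{-4})$ without linear independence or strict complementarity. We construct a quadratically constrained program in three variables whose error has exact order $r^{-4}\log^2 r$.

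## 1. Introduction

A nonlinear program is degenerate at a solution when the gradients of its active constraints are linearly dependent there. Anitescu [1] showed that the Mangasarian–Fromovitz constraint qualification (MFCQ) and quadratic growth (QG) still make such a solution an isolated stationary point. He also gave an example in which no multiplier makes the augmented Lagrangian locally convex. Growth holds in that example only because each critical direction can use its own multiplier.

This suggests letting the multipliers depend on $x$, and asking how complicated the dependence must be. For polynomial data the question has a standard form. Sum-of-squares multipliers of degree at most $2r$ define the $r$th relaxation in Lasserre's hierarchy [12], and its error $e_r$ is the duality gap that remains. We determine the order of this gap under the following assumptions.

1. The data are polynomials, the constraints are inequalities, and their quadratic module is Archimedean.
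2. MFCQ holds at every global minimizer.
3. QG holds at every global minimizer.

Let $\mathcal C$ be the critical cone at a minimizer, let $\mathcal S=\mathcal C\cap(-\mathcal C)$, and let $H(\lambda)$ be the Hessian of the Lagrangian for a multiplier $\lambda$. We call $H$ *positive on* a set if $u^THu>0$ for every nonzero $u$ in that set. We attach a rate to each of four increasingly strong conditions.

| | Condition | Rate |
|---|---|---|
| (P1) | for each $v\in\mathcal C$, some $H(\lambda)$ is positive on $\mathbb Rv$ | $\rho_1=r^{-2}$ |
| (P2) | for each $v\in\mathcal C$, some $H(\lambda)$ is positive on $\mathcal S+\mathbb Rv$ | $\rho_2=r^{-4}\log^2r$ |
| (P3) | some $H(\lambda)$ is positive on $\mathcal C$ | $\rho_3=r^{-4}$ |
| (P4) | some $H(\lambda)$ is positive on $\operatorname{span}\mathcal C$ | $\rho_4=0$ |

Under MFCQ, (P1) is equivalent to QG [5, 11]. Condition (P3) is the classical second-order sufficient condition, and (P4) is its strong form. We write (N$j$) for (P$j$) with "positive" replaced by "nonnegative."

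Our main result is Theorem 3. Suppose that (P$j$) holds at all global minimizers. For $j=4$, the hierarchy converges finitely. For $j\le3$,

$$e_r=\Theta(\rho_j)\ \text{ if (N}(j+1)\text{) fails at some global minimizer},\qquad e_r=o(\rho_j)\ \text{ otherwise}.$$

Thus the order is determined for each individual problem, unless some (N$j$) holds at all minimizers while (P$j$) does not. We call those cases *borderline*.

The two middle rows are the main contribution. The third says that degeneracy does not spoil the rate $r^{-4}$ if one multiplier serves all critical directions. The second says that, under (P2), having to switch between multipliers costs exactly a factor $\log^2r$. The outer rows need only short additional arguments, and we prove them so that the classification is self-contained.

### 1.1. Previous Work, Framework, and Notation

We consider the problem

$$f^*=\min\{f(x): x\in K\},\qquad K=\{x\in\mathbb R^n: g_i(x)\le0,\ i=1,\dots,m\}\neq\emptyset, \tag{1}$$

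with polynomial data. Let $Q_r$ consist of the polynomials $\sigma_0-\sum_i\sigma_ig_i$, where the $\sigma_i$ are sums of squares (SOS) and each term has degree at most $2r$. Put $Q=\bigcup_rQ_r$ and

$$e_r=f^*-\sup\{\gamma: f-\gamma\in Q_r\}.$$

Throughout, $Q$ is *Archimedean*: $R-|x|^2\in Q$ for some $R$. By Putinar's theorem [15], every polynomial that is positive on $K$ then lies in $Q$. Hence $e_r$ decreases to zero.

Nie [14], building on work of Marshall and Scheiderer, proved finite convergence under linear independence (LICQ), strict complementarity and (P3). For inequality constraints these hypotheses imply (P4). Rates for general sets were obtained in [2, 9], among other works. Blomenhofer et al. [4] showed that the worst-case error is $\Theta(r^{-2}\log^4r)$ for Archimedean problems and $\Theta(r^{-4})$ under LICQ; see also [18]. Those results concern the worst member of a class, whereas we seek the rate of a given degenerate problem.

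Several of our tools have precedents. Bounding the multipliers on $K$ and then applying polynomial inequalities is Stengle's method [16], also used by Baldi and Slot [3]. Averaging against polynomial kernels is a standard route to upper bounds [7], and squared kernels have been used on the hypercube (see the account in [10]). Treating constraint values as extra coordinates is the idea of [9].

At a global minimizer $x^*$, let $\mathcal A$ be the active set, $a_0=\nabla f(x^*)$ and $a_i=\nabla g_i(x^*)$. We assume MFCQ at every global minimizer, and fix $p$ with

$$a_i^Tp\le-2\qquad(i\in\mathcal A).$$

QG means that $f(x)\ge f^*+c|x-x^*|^2$ for some $c>0$ and all $x\in K$ near $x^*$. We set

$$\mathcal M=\Big\{\lambda\in\mathbb R_+^{\mathcal A}: a_0+\sum\lambda_ia_i=0\Big\},\qquad H(\lambda)=\nabla^2f(x^*)+\sum\lambda_i\nabla^2g_i(x^*),$$

$$\mathcal C=\{v: a_0^Tv=0,\ a_i^Tv\le0\ (i\in\mathcal A)\}.$$

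The set $\mathcal M$ is nonempty and compact, and $\mathcal S=\{v:a_i^Tv=0\ (i\in\mathcal A)\}$.

Let $I$ be the union of the supports of the multipliers, and let $J=\mathcal A\setminus I$. The Goldman–Tucker strict complementarity theorem [8], applied to the linearized problem, gives $u\in\mathcal C$ with $a_j^Tu<0$ for all $j\in J$. Consequently

$$\mathcal T:=\operatorname{span}\mathcal C=\{u:a_i^Tu=0\ (i\in I)\},$$

and $\mathcal C^\circ=\{u\in\mathcal T:a_j^Tu<0\ (j\in J)\}$ is open in $\mathcal T$ and dense in $\mathcal C$.

The letters $C,c$ denote positive constants that may depend on the problem but not on $r$. They may change from line to line. We use three classical facts about polynomials of degree at most $d$ (see [6]).

- **(B1)** (Bernstein) A polynomial bounded by 1 on a ball of radius $\eta$ has gradient at most $Cd/\eta$ on the concentric ball of radius $\eta/2$.
- **(B2)** (Bernstein–Walsh) A complex polynomial bounded by 1 on $[-1,1]$ is bounded at $s\in\mathbb C$ by $\max_\pm|s\pm\sqrt{s^2-1}|^d\le\exp(3d\sqrt{|s+1|})$.
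- **(B3)** (Markov–Lukács) A polynomial nonnegative on $[a,b]$ equals $s_0+(t-a)s_1+(b-t)s_2$, with SOS $s_i$ of degree at most $d$.

## 2. Lower Bounds at Minimizers Satisfying MFCQ

In this section we fix a global minimizer and normalize $x^*=0$, $f^*=0$. QG is not needed. Suppose that

$$f+\varepsilon=\sigma_0-\sum\sigma_ig_i\in Q_r,\qquad\varepsilon>0.$$

Since the $\sigma_i$ are nonnegative on $\mathbb R^n$, we have

$$-\sigma_ig_i\le f+\varepsilon\quad\text{on }K. \tag{2}$$

For the same reason, for any index set $B$,

$$f(x)+\varepsilon+\sum_{i\in B}\sigma_i(x)g_i(x)\ge0\quad\text{whenever }g_j(x)\le0\text{ for all }j\notin B. \tag{3}$$

**Lemma 1.** *Let $b_1,\dots,b_k$ be a basis of a Euclidean space, and let $\Pi=\{\sum t_lb_l:0\le t_l\le1\}$. Let $r\ge2$. If $\deg P\le4r$ and $|P(x)|\le1+r^2|x|$ on $\Pi$, then $z\mapsto P(z/r^2)$ and its gradient are bounded by $Ce^{C\sqrt{|z|}}$ at all complex $z$. Here $C$ depends only on the basis.*

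*Proof.* First let $P$ be a univariate complex polynomial with $|P(t)|\le1+r^2t$ on $[0,1]$. The polynomial $(P(t)-P(0))/t$ is bounded by $3r^2$ on $[r^{-2},1]$. Applying (B2) on that interval gives

$$|P(z/r^2)|\le1+3|z|e^{C\sqrt{1+|z|}},$$

which is a bound of the required form. In general $|P(\sum t_lb_l)|\le C\prod(1+r^2t_l)$, and we apply the univariate bound to one variable at a time. Cauchy's estimate gives the gradient bound. ∎

**Lemma 2.** *There are constants $\eta,C_0,C$ and an $n$-dimensional parallelepiped $\Pi$ as in Lemma 1 with the following property. Let $v\in\mathcal C$, $|v|\le1$, $w\in\mathcal S$, $|w|\le\eta$ and $0<\delta\le\eta$, and put*

$$y=\delta v+w+C_0(\delta^2+|w|^2)p.$$

*Then $y\in K$ and $f(y)\le C(\delta^2+|w|^2)$. If also $\varepsilon\le\delta^2$, then $\sigma_i\le C$ on $y+\Pi$ for all $i\in\mathcal A$.*

*Proof.* Choose a basis $p_1,\dots,p_n$ near $p$ with $a_i^Tp_l\le-1$, and let $\Pi=\{\sum t_lp_l:0\le t_l\le\eta\}$. For $x=y+\sum t_lp_l$, put $s=C_0(\delta^2+|w|^2)+\sum t_l$. Then

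$$a_i^Tx\le-s\quad(i\in\mathcal A),\qquad a_0^Tx\le Cs,\qquad|x|^2\le C(C_0^{-1}+s)s,$$

with $C$ independent of $C_0$ and $\eta$.

Take $C_0\ge1$ large and then $\eta$ small. Taylor's theorem gives $g_i(x)\le-s/2$ for $i\in\mathcal A$ and $f(x)\le Cs$, and the inactive constraints hold at $x$. If $\varepsilon\le\delta^2$, then $\varepsilon\le s$, and (2) bounds $\sigma_i(x)$. ∎

**Lemma 3.** *Consider a sequence of certificates and numbers $\tau\to0^+$ with $\varepsilon=o(\tau^2)$. Let $u\in\mathcal C$ and $B=\{i\in\mathcal A:a_i^Tu=0\}$. Suppose that $\sigma_i(\tau u+\tau^2z)\to\lambda_i$ for all $i\in B$ and $z\in\mathbb R^n$, with $\lambda_i$ independent of $z$. Then $\lambda$, extended by zero, lies in $\mathcal M$, and $u^TH(\lambda)u\ge0$.*

*Proof.* The constraints outside $B$ eventually hold at $\tau u+\tau^2z$. Divide (3) by $\tau^2$ and pass to the limit:

$$\Big(a_0+\sum\lambda_ia_i\Big)^Tz+\tfrac12u^TH(\lambda)u\ge0.$$

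Both claims follow because $z$ is arbitrary. ∎

**Theorem 1.** *Let $j\in\{1,2,3\}$. If* (N$(j+1)$) *fails at a global minimizer satisfying MFCQ, then $e_r\ge c\rho_j$ for all large $r$.*

*Proof.* Otherwise there are certificates with $\varepsilon=o(\rho_j)$ along a sequence $r\to\infty$. We deduce (N$(j+1)$), passing to subsequences as needed.

**Case $j=1$.** Choose $\delta=o(1/r)$ with $\varepsilon=o(\delta^2)$. Fix $v\in\mathcal C$ with $|v|\le1$, and write $y(w)$ for the point in Lemma 2. We may assume that $\sigma_i(y(0))\to\lambda_i$ for $i\in\mathcal A$.

By Lemma 2 and (B1), the polynomial $w\mapsto\sigma_i(y(w))$ has gradient $O(r)$ for $|w|\le\eta/2$. By Lemmas 1 and 2, $\nabla\sigma_i=O(r^2)$ within distance $r^{-2}$ of these points $y(w)$. For fixed $w\in\mathcal S$ and $z$, the point $\delta(v+w)+\delta^2z$ lies within $O(\delta^2)$ of $y(\delta w)$. Therefore

$$\sigma_i(\delta(v+w)+\delta^2z)=\sigma_i(y(0))+O(r\delta+r^2\delta^2)\to\lambda_i.$$

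Apply Lemma 3 to $u=v+w$. The set $B$ does not depend on $w$, so one multiplier has a nonnegative Hessian on all of $v+\mathcal S$. Homogeneity and continuity give (N2).

In the two remaining cases we may assume that $\mathcal T\ne\{0\}$. Put $s_i(z)=\sigma_i(z/r^2)$. Lemma 2 with $v=w=0$ and $\delta=1/r$, followed by Lemma 1, gives

$$|s_i(z)|+|\nabla s_i(z)|\le Ce^{C\sqrt{|z|}}\qquad(z\in\mathbb C^n,\ i\in\mathcal A). \tag{4}$$

**Case $j=2$.** Put $\ell=\beta\log r$, where $\beta>0$ is a small constant. The constants below do not depend on $\beta$. Fix a closed cube $U$, of full dimension in $\mathcal T$, contained in $\mathcal C^\circ$ and in the unit ball. Consider the stationarity residual

$$d(u)=a_0^Tp+\sum_{i\in I}s_i(u)\,a_i^Tp.$$

We first show that $d$ is small on $\ell^2U$. Let $u\in\ell^2U$ and $x=r^{-2}u\pm r^{-3}p$. For large $r$, the constraints outside $I$ hold at $x$. For $i\in I$,

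$$g_i(x)=\pm r^{-3}a_i^Tp+O(\ell^4r^{-4}),$$

and the same expansion holds for $f$ with $a_0$. By (4), $s_i(u)=O(e^{C\ell})$ and $\sigma_i(x)=s_i(u)+O(e^{C\ell}/r)$. Using (3) with $B=I$ and both signs, we obtain

$$|d(u)|\le C\ell^4e^{C\ell}/r+\varepsilon r^3\le r^{-1/2}\qquad(u\in\ell^2U), \tag{5}$$

provided $\beta$ is small and $r$ is large.

Next we extend this control to a full ball of $\mathcal T$, which may include infeasible directions. By (B2) in each coordinate, there is $\gamma\ge2$ such that every polynomial $P$ on $\mathcal T$ of degree at most $k$ satisfies

$$\max_{|w|\le1}|P(w)|\le\gamma^k\max_U|P|. \tag{6}$$

Let $P_i$ be the Taylor polynomial of degree $k$ of $w\mapsto s_i(\ell^2w)$ at $0\in\mathcal T$. Use (4) and Cauchy's estimate on complex discs of radius $4\gamma$. For $|w|\le1$ this gives

$$|s_i(\ell^2w)-P_i(w)|\le Ce^{C\ell}(4\gamma)^{-k}\le\gamma^{-k}, \tag{7}$$

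if $k=\lceil C_1\ell\rceil$ with a suitable $C_1$ independent of $\beta$.

By (5)–(7), the polynomial $a_0^Tp+\sum_{i\in I}P_i\,a_i^Tp$ is bounded on the unit ball by $\gamma^kr^{-1/2}+C$. This is $O(1)$ if $\beta C_1\log\gamma\le1/2$. Hence $d(\ell^2w)$ is bounded on the real unit ball of $\mathcal T$.

Now $s_i\ge0$ at real points, and $a_i^Tp\le-2$. So each $s_i(\ell^2w)$ with $i\in I$ is bounded on that ball, and so is $P_i$. From (B1) and (7),

$$|s_i(u)-s_i(0)|\le C|u|/\ell+\gamma^{-k}\qquad(u\in\mathcal T,\ |u|\le\ell^2/2,\ i\in I). \tag{8}$$

Since $\varepsilon r^4=o(\log^2r)$, we can choose $t=o(\log r)$ with $\varepsilon r^4=o(t^2)$. Put $\tau=t/r^2$, and assume that $s_i(0)\to\lambda_i$. For fixed $u\in\mathcal C^\circ$ and $z\in\mathbb R^n$, (4) and (8) give

$$\sigma_i(\tau u+\tau^2z)=s_i(tu+t^2z/r^2)\to\lambda_i\qquad(i\in I).$$

Lemma 3, with $B=I$, gives one multiplier whose Hessian is nonnegative on $\mathcal C^\circ$, hence on $\mathcal C$. This is (N3).

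**Case $j=3$.** Let $\Pi'$ be the parallelepiped spanned by a basis $b_1,b_2,\dots$ of $\mathcal T$ consisting of sufficiently short vectors in $\mathcal C^\circ$. Put $x(u)=u+C_0|u|^2p$. For nonzero $u\in\Pi'$, Lemma 2 gives $x(u)\in K$ and $f(x(u))\le C|u|^2$. Also $-g_l(x(u))\ge c|u|$ for $l\in J$. By (2),

$$\sigma_l(x(u))\le C(|u|+\varepsilon/|u|)\qquad(l\in J).$$

Thus $r^2\sigma_l(x(u))\le C(1+r^2|u|)$ on $r^{-2}b_1+\frac12\Pi'$. By Lemma 1, the polynomials

$$h_l(u)=r^2\sigma_l(x(u/r^2))=r^2s_l(u+C_0|u|^2p/r^2)$$

are locally uniformly bounded on the complexification of $\mathcal T$.

By Montel's theorem and (4), we may assume that $s_i\to\hat s_i$ and $h_l\to\hat h_l$ locally uniformly. The limits are entire and are nonnegative at real points. For $l\in J$, the function $\hat s_l$ vanishes on $\mathcal T$. Since it is nonnegative on $\mathbb R^n$, its gradient vanishes on $\mathcal T$ too. The mean value theorem then gives

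$$r^2s_l(u+z/r^2)\to\hat h_l(u)\qquad(u\in\mathcal T,\ z\in\mathbb R^n).$$

Evaluate (3), with $B=\mathcal A$, at $u/r^2+z/r^4$, and multiply by $r^4$. With $\lambda(u)=(\hat s_i(u))_{i\in\mathcal A}$, the limit is

$$\Big(a_0+\sum\lambda_i(u)a_i\Big)^Tz+\tfrac12u^TH(\lambda(u))u+\sum_{l\in J}\hat h_l(u)\,a_l^Tu\ge0.$$

Since $z$ is arbitrary, $\lambda(u)\in\mathcal M$. Letting $u\to0$ along a ray in $\mathcal C^\circ$ and comparing first-order terms gives $\hat h_l(0)=0$. Nonnegativity then implies $\hat h_l(u)=O(|u|^2)$. The second-order terms now show that $H(\lambda(0))$ is nonnegative on $\mathcal T$, which is (N4). ∎

## 3. Upper Bounds under Second-Order Conditions

A *pseudo-expectation of order $N$* is a linear functional $E$ on the polynomials of degree at most $2N$ that is nonnegative on $Q_N$ and has $E[1]=1$. MFCQ gives $K$ an interior point, so $Q_N$ is closed [13, Section 4.1]. By separation, a polynomial $P$ of degree at most $2N$ lies in $Q_N$ if and only if $E[P]\ge0$ for all such $E$.

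Orders are always taken large enough for the fixed polynomials under discussion. When polynomials of degree $O(r)$ appear, the order is $Cr$. This is harmless, since $e_{Cr}=O(\rho_j)$ implies $e_r=O(\rho_j)$.

For every $P$ there is $C$ with $C-P^2\in Q$. With the Cauchy–Schwarz inequality, this gives

$$|E[PAB]|\le C\,E[A^2]^{1/2}E[B^2]^{1/2}. \tag{9}$$

Write $\mu_2=E|x|^2$ and $\mu_4=E|x|^4$. By (9), if all terms of $P$ have degree at least 2, 3 or 4, then, respectively,

$$|E[P]|\le C\mu_2,\qquad|E[P]|\le C\sqrt{\mu_2\mu_4},\qquad|E[P]|\le C\mu_4. \tag{10}$$

### 3.1. Technical Results

Here $0$ is a global minimizer of (1), and $F$ is a polynomial with $F(0)=0$. We say that $F$ satisfies (P$j$) if the condition holds at $0$ when $a_0$, $\mathcal M$, $\mathcal C$ and $H$ are formed with $F$ in place of $f$.

The first lemma explains the role of (P2): it is enough to control the fluctuation of the active constraint values.

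**Lemma 4.** *If $F$ satisfies* (P2)*, there are $c,C,N$ such that*

$$F+C|x|^4-c|x|^2+C\sum_{i\in\mathcal A}(g_i-y_i)^2\in Q_N\qquad\text{for all }y\in\mathbb R^{\mathcal A}.$$

*Proof.* Fix a large $N$. If the claim is false, then for each $k$ there are a pseudo-expectation $E$ and a vector $y$ with

$$E[F]+k(\mu_4+V)<\mu_2/k,\qquad V=\sum_{i\in\mathcal A}E[(g_i-y_i)^2]. \tag{11}$$

For $\lambda\in\mathcal M$, (10) gives

$$E[F]\ge E\Big[F+\sum\lambda_ig_i\Big]=\tfrac12E[x^TH(\lambda)x]+O(\sqrt{\mu_2\mu_4}). \tag{12}$$

Since $\mu_4\le C\mu_2$, we have $E[F]\ge-C\mu_2$. Thus (11) forces $\mu_2>0$, $|E[F]|\le C\mu_2$ and $\mu_4+V=O(\mu_2/k)$. Since $\mu_2^2\le\mu_4$, also $\mu_2\to0$.

Pass to a subsequence with $E[x]/\sqrt{\mu_2}\to v$ and $E[xx^T]/\mu_2\to X$. Then $\operatorname{tr}X=1$ and $X-vv^T\succeq0$. From $E[g_i]\le0$ and $|E[F]|\le C\mu_2$, we get $v\in\mathcal C$.

For $i\in\mathcal A$, the variance of $a_i^Tx$ under $E$ is at most

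$$E[(a_i^Tx-y_i)^2]\le2V+C\mu_4=o(\mu_2).$$

Hence $(X-vv^T)a_i=0$, and the range of $X$ lies in $\mathcal S+\mathbb Rv$. Take the multiplier that (P2) provides for $v$. By (12),

$$\liminf E[F]/\mu_2\ge\tfrac12\operatorname{tr}(H(\lambda)X)>0,$$

which contradicts (11). ∎

We next construct an approximate partition of unity from sums of squares. The parameter $L$ improves its normalization without affecting the bound on its second moment. Brackets $\langle\cdot\rangle$ denote the average over $\alpha\in[0,2\pi]$.

**Lemma 5.** *Let $r\ge2$ and $1\le L\le r$ be integers. There are univariate SOS polynomials $k_\alpha$ of degree at most $4r$, continuous in $\alpha$, such that for $t=\cos\theta$ with $0<\theta<\pi$,*

$$|\langle k_\alpha(t)\rangle-1|\le\min\Big\{1,\Big(\frac{L}{r\sin\theta}\Big)^L\Big\},\qquad\langle k_\alpha(t)(t-\cos\alpha)^2\rangle\le C\Big(\frac{\sin^2\theta}{r^2}+\frac1{r^4}\Big).$$

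*The constant $C$ is absolute.*

*Proof.* Let $b_j$ be proportional to $j^2(r-j)^2$ for $0\le j\le r$ and zero otherwise, with $\sum b_j^2=2$. The differences $\Delta_j=b_j-b_{j-1}$ satisfy

$$\sum\Delta_j^2\le Cr^{-2},\qquad\sum(\Delta_{j+1}-\Delta_j)^2\le Cr^{-4}.$$

Put $\nu=\lceil r/L\rceil$. Let $s$ be a sum of $L$ independent random variables, each uniform on $\{0,\dots,\nu-1\}$, so that $s<r$. With $T_j$ the Chebyshev polynomials, define for real $t$

$$k_\alpha(t)=\mathbb E_s\Big|\sum_jb_jT_{j+s}(t)e^{\mathrm ij\alpha}\Big|^2.$$

Parseval's identity gives $\langle k_\alpha(t)\rangle=1+\frac12\sum_jb_j^2\,\mathbb E_s\cos(2(j+s)\theta)$. The first estimate follows from

$$|\mathbb E_se^{2\mathrm is\theta}|=\Big|\frac{\sin\nu\theta}{\nu\sin\theta}\Big|^L.$$

For the second, multiply the sum inside the modulus by $\cos\theta-\cos\alpha$. The coefficient of $e^{\mathrm ij\alpha}$ in the product is

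$$\Delta_j\sin((j+s)\theta)\sin\theta-\tfrac12(\Delta_{j+1}-\Delta_j)\cos((j+s+1)\theta).$$

Apply Parseval's identity again. ∎

**Lemma 6.** *Let $1/2\le b<1$, and let $\varphi_1,\dots,\varphi_q$ be polynomials with $\varphi_l+1/2\in Q_N$ and $b-\varphi_l\in Q_N$. Let $G=A_+-A_-$, where $A_\pm$ are fixed SOS polynomials. Suppose that*

$$G+C_2\sum_l(\varphi_l-y_l)^2\in Q_N\qquad\text{for all }y\in[-1,1]^q. \tag{13}$$

*For $r,L$ as in Lemma 5, put $\xi=\big(L/(r\sqrt{1-b^2})\big)^L$. Then every pseudo-expectation of order $Cr$ satisfies*

$$E[G]\ge-C\xi\,E[A_++A_-]-Cr^{-2}\sum_l\Big(E[(1-\varphi_l)^2]^{1/2}+r^{-2}\Big).$$

*The constant $C$ depends only on $N$, $q$, $C_2$ and the degrees of $A_\pm$.*

*Proof.* By (B3), if $\psi\ge0$ on $[-1/2,b]$ and $W$ is SOS, both of degree $O(r)$, then

$$E[\psi(\varphi_l)W]\ge0. \tag{14}$$

Put $z(t)=\langle k_\alpha(t)\rangle$, $\omega(t)=\langle k_\alpha(t)(t-\cos\alpha)^2\rangle$ and $Z=\prod_lz(\varphi_l)$. The polynomial $z$ is SOS. On $[-1/2,b]$ we have $z\le2$ and $|z-1|\le\xi$.

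Take $y_l=\cos\alpha_l$ in (13), multiply by $\prod_lk_{\alpha_l}(\varphi_l)$, apply $E$, and average over all the $\alpha_l$. This gives

$$E[ZG]\ge-C_2\sum_lE\Big[\omega(\varphi_l)\prod_{j\ne l}z(\varphi_j)\Big].$$

For any $h>0$ we have $1-t^2\le2(1-t)\le h+(1-t)^2/h$. So $\omega$ is bounded on the interval by the SOS polynomial $Cr^{-2}(h+(1-t)^2/h+r^{-2})$. Use (14) to replace $\omega$ by this bound, and then to replace the factors $z(\varphi_j)$ by 2, one at a time. Optimizing $h$ for each $l$ yields

$$E[ZG]\ge-Cr^{-2}\sum_l\Big(E[(1-\varphi_l)^2]^{1/2}+r^{-2}\Big).$$

Finally, $Z-1=\sum_l(z(\varphi_l)-1)\prod_{j<l}z(\varphi_j)$. Hence (14) gives $|E[(Z-1)A_\pm]|\le2^q\xi E[A_\pm]$, and the claim follows. ∎

**Lemma 7.** *If $F$ satisfies* (P$j$) *with $j\in\{2,3,4\}$, there are $c,C$ such that*

$$F+C|x|^4-c|x|^2+C\rho_j\in Q_{Cr}\qquad\text{for all large }r. \tag{15}$$

*Proof.* Assume (P2). Choose $D>0$ with $D+g_i\in Q$ for all $i$. For $r\ge6L$, put

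$$b=\sqrt{1-9L^2/r^2},\qquad\varphi_i=b+g_i/D\quad(i\in\mathcal A).$$

Then $\varphi_i+1/2$ and $b-\varphi_i$ lie in a fixed $Q_N$, and $\xi=3^{-L}$. Moreover,

$$E[(1-\varphi_i)^2]^{1/2}\le9L^2r^{-2}+C\sqrt{\mu_2}.$$

By Lemma 4, (13) holds for $G=F+C|x|^4-3c|x|^2$ with suitable $c,C$. Since $Cr^{-2}\sqrt{\mu_2}\le c\mu_2+C'r^{-4}$, Lemma 6 gives

$$E[G]\ge-C3^{-L}E[A_++A_-]-c\mu_2-CL^2r^{-4}. \tag{16}$$

Taking $A_\pm=(G\pm1)^2/4$ and $L=\lceil4\log r\rceil$ proves the case $j=2$.

Suppose in addition that $\nabla F(0)=0$. Then $G=\sum_lx_lG_l$ with $G_l(0)=0$, and we may take $A_\pm=\sum_l(x_l\pm G_l)^2/4$. Now $E[A_++A_-]\le C\mu_2$, so a large constant $L$ makes the first term on the right of (16) at least $-c\mu_2$. Thus (P2) and $\nabla F(0)=0$ together give (15) with the rate $r^{-4}$.

For $j=3,4$, take the multiplier $\lambda$ in (P$j$). By moving it slightly within $\mathcal M$, we may assume that its support is $I$. The augmented Lagrangian

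$$\hat F=F+\sum_{i\in I}(\lambda_ig_i+\kappa g_i^2)$$

has zero gradient at $0$, and its Hessian there is $\hat H=H(\lambda)+2\kappa\sum_{i\in I}a_ia_i^T$. The added form is nonnegative and vanishes exactly on $\mathcal T$. Compactness of the unit sphere therefore gives the following for large $\kappa$.

- If $j=4$, then $\hat H\succ0$. By (10), $E[\hat F]\ge c\mu_2-C\mu_4$, which is (15) for $\hat F$.
- If $j=3$, then $\hat H$ is positive on $\{v:a_i^Tv\le0\ (i\in\mathcal A)\}$, because this cone meets $\mathcal T$ in $\mathcal C$. So $\hat F$ satisfies (P3), and hence (P2), with the zero multiplier. The zero-gradient case gives (15) for $\hat F$.

It remains to return to $F$. For $i\in I$ and large $C$, the polynomial $\lambda_it-\kappa t^2+Ct^4$ is nonnegative on $[0,D]$. Substitute $t=-g_i$ and use (B3) and (10). We obtain $E[F-\hat F]\ge-C\mu_4$, which transfers (15) to $F$. ∎

### 3.2. Global Certificates and the Rate Theorem

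**Theorem 2.** *Let $Q$ be Archimedean and let MFCQ hold at every global minimizer. Then $e_r=O(\rho_1)$. If* (P$j$) *holds at every global minimizer, then $e_r=O(\rho_j)$; for $j=4$ this means that $e_r=0$ for large $r$.*

*Proof.* We start with the first claim. The means $\bar x=E[x]$ lie in a fixed closed ball. Put $\Phi=\max\{0,g_1,\dots,g_m\}$. Near a global minimizer, $x+\Phi(x)p\in K$, so $f+C\Phi\ge f^*$ there. Near any other point, either $f>f^*$ or $\Phi$ is bounded away from zero. By compactness, $f+C\Phi\ge f^*$ on the whole ball.

Taylor expansion at $\bar x$ and (9) give $|E[P]-P(\bar x)|\le CE|x-\bar x|^2$ for $P=f,g_1,\dots,g_m$. Since $E[g_i]\le0$, it follows that, for every $y$,

$$E[f]-f^*\ge-CE|x-\bar x|^2\ge-CE|x-y|^2.$$

Hence $f-f^*+C|x-y|^2\in Q_N$ for all $y$. Apply Lemma 6 with $G=f-f^*$, $A_\pm=(G\pm1)^2/4$, $b=1/2$, $L=2$, and $\varphi_l=x_l/D$ for a large $D$. This gives $e_r=O(r^{-2})$.

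Now let $j\ge2$. By QG there are finitely many global minimizers. Consider polynomials $F\ge0$ on $K$ whose zeros in $K$ are among these points, and which satisfy (P$j$) at each such zero. We show that $F+C\rho_j\in Q_{Cr}$ for large $r$, by induction on the number of zeros. If there are none, Putinar's theorem applies.

Otherwise move one zero to the origin, and let $Y$ be the set of the others. Take $c,C$ from Lemma 7, and take $R>\max_K|x|^2$. Define

$$\chi(s)=(1-s/R)^{2k}\prod_{y\in Y}(1-s/|y|^2)^4,\qquad h(s)=\frac{1-\chi(s)}s.$$

Both are polynomials, and $\chi$ is a square. For large $k$ we have $\chi(s)\le e^{-s}$ on $[0,R]$. So $h\ge h_0>0$ there, with $h_0$ independent of $k$. Evaluating $\chi$ and $h$ at $s=|x|^2$, we have the identity

$$F=\chi\cdot(F+C|x|^4-c|x|^2)+|x|^2F_1,\qquad F_1=hF+\chi\cdot(c-C|x|^2). \tag{17}$$

At points of $K$ with $C|x|^2\le c$, we have $F_1\ge h_0F$. On the rest of $K$, QG and compactness bound the product in $\chi$ by a constant multiple of $F$. The factor $(1-s/R)^{2k}$ tends to zero uniformly there. For large $k$, therefore, $F_1\ge h_0F/2$ on $K$. Since $F_1(0)=c$, the zero set of $F_1$ in $K$ is $Y$.

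Near $y\in Y$ we have $F_1=hF+O(|x-y|^4)$. The critical cone at $y$ is unchanged. The multipliers are multiplied by $h(|y|^2)>0$, and so are the Lagrangian Hessians restricted to $\mathcal T\subset\nabla F(y)^\perp$. Hence $F_1$ satisfies (P$j$) at $y$.

Lemma 7, the induction hypothesis and (17) give $F+C\rho_j(\chi+|x|^2)\in Q_{Cr}$. A large constant minus $\chi+|x|^2$ lies in $Q$, which completes the induction. Finally take $F=f-f^*$. ∎

**Theorem 3.** *Let $Q$ be Archimedean, and let MFCQ and* (P$j$) *hold at every global minimizer of* (1)*.*

1. *If $j\le3$ and* (N$(j+1)$) *fails at some global minimizer, then $e_r=\Theta(\rho_j)$.*
2. *If $j\le3$ and* (N$(j+1)$) *holds at every global minimizer, then $e_r=o(\rho_j)$.*
3. *If $j=4$, then $e_r=0$ for all large $r$.*

*Proof.* Parts 1 and 3 follow from Theorems 1 and 2.

For part 2, let $w=\prod|x-x^*|^2$, the product being over the global minimizers. At each of them, $w$ has zero value and gradient, and its Hessian is a positive multiple of the identity. Thus $f+sw$ satisfies (P$(j+1)$) for every $s>0$.

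By QG, $f-s_0w$ has the same minimum and minimizers as $f$ for a small $s_0>0$. It also satisfies (P$j$), because that condition holds with a uniform margin by compactness. For (P2), note that $\mathcal S+\mathbb Rv$ is either $\mathcal S$ or is determined by a unit vector in $\mathcal C\cap\mathcal S^\perp$.

For $0<\theta<1$, write

$$f=\theta(f-s_0w)+(1-\theta)(f+sw),\qquad s=\frac{\theta s_0}{1-\theta}.$$

Since $Q_r$ is convex, Theorem 2 gives $e_r\le\theta C\rho_j+C_\theta\rho_{j+1}$ for large $r$, with $C$ independent of $\theta$. Divide by $\rho_j$, let $r\to\infty$, and then let $\theta\to0$. ∎

The first corollary shows that the borderline cases are exceptional.

**Corollary 1.** *Let $Q$ be Archimedean, and let $x^*$ be a global minimizer satisfying MFCQ. There are $0\le t_2\le t_3\le t_4<\infty$ such that the error for the objective $f+t|x-x^*|^2$ is*

$$\begin{cases}\Theta(r^{-2}),&0<t<t_2,\\ \Theta(r^{-4}\log^2r),&t_2<t<t_3,\\ \Theta(r^{-4}),&t_3<t<t_4,\\ \text{eventually zero},&t>t_4.\end{cases}$$

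*Proof.* For $t>0$, the point $x^*$ is the only minimizer and satisfies QG. The Lagrangian Hessians are $H(\lambda)+2t\,\mathrm{Id}$. Let $t_j$ be the infimum of the $t\ge0$ for which (N$j$) holds. Then (P$j$) holds for $t>t_j$, and (N$j$) fails for $0\le t<t_j$. Apply Theorem 3. ∎

**Corollary 2.** *Let $Q$ be Archimedean. Suppose that at each global minimizer MFCQ and QG hold, and either $\dim\mathcal M\le1$ or the active gradients span $\mathbb R^n$. Then $e_r=O(r^{-4}\log^2r)$. This order is exact if and only if* (N3) *fails at some global minimizer.*

*Proof.* By Theorem 3, it suffices to check (P2). If the active gradients span $\mathbb R^n$, then $\mathcal S=\{0\}$, and (P2) coincides with (P1).

Suppose that $\mathcal M$ is a segment, possibly a point. The subspace $\mathcal S+\mathbb Rv$ lies in $\mathcal C\cup(-\mathcal C)$. By (P1), the maximum of the two endpoint forms is positive on it. Yuan's lemma [17] states that, if the maximum of two quadratic forms is nonnegative on a subspace, then so is some convex combination of them. Apply it after subtracting a small multiple of $|u|^2$ from both forms. ∎

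## 4. An Example with a Logarithmic Rate

Consider the following program in $(u_1,u_2,z)$:

$$\begin{array}{ll}\text{minimize}&z\\ \text{subject to}&u_1^2+3u_1u_2-2u_2^2\le z,\\ &u_2^2+3u_1u_2-2u_1^2\le z,\\ &u_1\ge0,\quad u_2\ge0,\quad|u|^2+z^2\le1.\end{array} \tag{18}$$

The last constraint makes $Q$ Archimedean. If $u_1\ge u_2\ge0$, the first quadratic form is at least $|u|^2$, and the other case is symmetric. Hence $z\ge(|u|^2+z^2)/2$ on the feasible set. The origin is the only minimizer and satisfies QG. The direction $(1,1,1)$ verifies MFCQ.

The bound constraints have zero multipliers, and the first two constraints have multipliers with $\lambda_1+\lambda_2=1$. We have $\mathcal C=\{u\ge0,\ z=0\}$ and $\mathcal S=\{0\}$. On $\mathcal T=\{z=0\}$,

$$\tfrac12H(\lambda)=\begin{pmatrix}\lambda_1-2\lambda_2&3/2\\3/2&\lambda_2-2\lambda_1\end{pmatrix}.$$

The diagonal entries sum to $-1$, so one of them is negative. Both coordinate directions are critical, and therefore (N3) fails. By Corollary 2,

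$$e_r=\Theta(r^{-4}\log^2r).$$

Thus one linear dependence among the active gradients is enough to exceed the worst-case rate under LICQ from [4].

Now add $t(|u|^2+z^2)$ to the objective. Some multiplier makes both diagonal entries nonnegative exactly when $t\ge1/2$. Some multiplier makes the matrix positive semidefinite exactly when $t\ge2$. The thresholds in Corollary 1 are therefore $t_2=0$, $t_3=1/2$ and $t_4=2$, so three of the four rates occur on this one feasible set.

The remaining rate occurs in the example of [1, Section 3], after a ball constraint is added. There one minimizes $z$ subject to $u^TB_ku\le z$, where $B_0,\dots,B_3$ are the rotations of $\operatorname{diag}(1,-2)$ through the angles $k\pi/4$. The origin is the only minimizer and satisfies MFCQ and QG [1]. Here $\mathcal S=\mathcal C=\{z=0\}$, and every $H(\lambda)$ has trace $-2$ on $\mathcal S$. So (N2) fails, and $e_r=\Theta(r^{-2})$.

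## 5. Conclusions

For Archimedean inequality-constrained polynomial programs with MFCQ and QG at all global minimizers, and outside the borderline cases, the order of the error of Lasserre's hierarchy is a local second-order property. It depends on how large a set of directions a single multiplier can serve.

The proofs also explain the logarithm. Multipliers that switch between critical directions must remain nonnegative everywhere while satisfying the stationarity equation to high accuracy. These two requirements prevent a switch on any scale much smaller than $r^{-2}\log r$. Under (P2), Lemmas 4–7 give certificates whose error is of the order of the square of that scale.

The constants in our bounds depend on the problem and are not explicit. We have not treated equality constraints. In the borderline cases, Theorem 3 gives a strict improvement over the corresponding rate, but it does not determine the exact order.
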